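# Start-Up Peaking of Gradient Tracking over Directed Networks with Fixed Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** R-ADD-OPT minimizes a sum of smooth, strongly convex costs over a directed network with fixed link delays. We ask how far its iterates travel before they converge. Fix the digraph, let the delays be fixed integer multiples of $\tau$ up to fixed offsets, and take the step-size $\tau^{-s}$ with $s\ge10$. For large $\tau$ the algorithm converges linearly, but its worst-case error first grows by the factor $\exp((\Gamma+o(1))\tau^3\ln\tau)$, with $\Gamma>0$ explicit. One slow link suffices. The lower bound also holds for larger step-sizes and for almost every quadratic problem. For the step-sizes $\tau^{-s}$ above, we find the settling time to leading order and show that no choice of delays gives an exponent of larger order. The cause is that the delay lines start empty. For polynomially small step-sizes, a local initialization that needs no knowledge of the delays removes the overshoot.

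## I. Introduction

Consider $n$ agents that cooperate over a directed network to solve
$$\min_{z\in\mathbb R}\ \frac1n\sum_{j=1}^n f_j(z),\tag{1}$$
where only agent $j$ knows $f_j$. ADD-OPT [3] and Push-DIGing [4] solve (1) at a linear rate by combining gradient tracking with ratio consensus. Each agent evaluates its gradient at a ratio $x^j/y^j$, so its effective step-size is $\alpha/y^j$. On a fixed digraph without delays, the weight $y^j$ never falls below $1/n$ times its limit.

Ratio consensus tolerates delays, which can be modeled by virtual nodes [5], [6]. Makridis *et al.* [1] used this construction to define R-ADD-OPT, and Doostmohammadian *et al.* [2] studied a closely related method. Both give step-size conditions for linear convergence. These conditions involve $\sup_{k,j}1/y^j_k$, which can be exponential in the delay, and they do not determine the size of the transient. For delayed stochastic gradient-push, the length of the transient is left open in [7]. Peaks have been studied for stable linear systems [8] and for Nesterov's method, where they scale as the square root of the condition number [9]. We know of no corresponding result for delayed ratio methods.

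Our question comes from a footnote in [1], which observes that the virtual nodes start with zero weight and that no gradient is evaluated there. These zeros, however, travel down the delay lines to the actual nodes. With delays proportional to $\tau$, weight reaches an agent in pulses that need about $\tau^3$ iterations to merge. Between pulses the effective step-size is enormous. We determine the cumulative effect, as summarized in Table I.

**Table I.** Worst-case error amplification $\Pi$ on a fixed digraph. The largest delay is $\bar\tau$, and "cold" is the initialization of [1], [2].

| Delays | Start | Step-size | $\ln\Pi$ |
|---|---|---|---|
| $a_e\tau+b_e$ | cold | $\tau^{-s}$, $s\ge10$ | $(\Gamma+o(1))\tau^3\ln\tau$ |
| arbitrary | cold | $\le\bar\tau^{-10}$ | $O(\bar\tau^3\ln\bar\tau)$ |
| i.i.d. uniform on $\{1,\dots,\tau\}$, at least $n+2$ links | cold | $\tau^{-s}$, $s$ large | $\Theta(\tau^2)$ in probability |
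| arbitrary | cold | $\le e^{-C\bar\tau}$ | $o(1)$ |
| arbitrary | primed | $\le\bar\tau^{-8}$ | $o(1)$ |

The main obstacle to a lower bound is cancellation, since the large effective steps alternate in sign. We avoid it by treating an iterate as a polynomial in one agent's curvature and applying an inequality of Pólya [10]. The weights are estimated by the method of types [11]. Their slow spreading is the mechanism behind the mixing results of [12], [13]. Our analysis after the transient adapts the error decomposition of [3].

## II. Preliminaries

### A. Notation

Positive constants $c,C$ may change from line to line. They, and all asymptotic notation, may depend on the matrix $P$, the parameters $\mu,L$ and the pattern $(a,b)$ introduced below. All statements are for sufficiently large $\bar\tau$. The Euclidean norm is $|\cdot|$, and $\nabla\mathbf f(\mathbf z)=(f_j'(z^j))_j$.

### B. Network Model

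The digraph has $n\ge2$ nodes and link set $\mathcal E$. An *arc* is a link or a self-loop. The column-stochastic matrix $P$ has $p_{ji}>0$ exactly when $i\to j$ is an arc. For such an arc $e$, write $i(e)=i$ and $p_e=p_{ji}$, and let $\tau_e=\tau^{ji}$ be its delay. Loops have delay zero.

For a vector $\chi$ indexed by arcs, $\chi_i$ is its sum over the arcs leaving $i$. Its *duration* is $\ell(\chi)=\sum_e(1+\tau_e)\chi_e$. A *circulation* is a real vector with equal inflow and outflow at every node. An *$(i,j)$-flow* is a nonnegative integer vector whose outflow minus inflow is $\mathbf e_i-\mathbf e_j$.

### C. Assumptions

**A1.** The digraph is strongly connected, and every node has a self-loop.

**A2.** Each $f_j$ is $\mu$-strongly convex with $L$-Lipschitz derivative, where $0<\mu<L$.

**A3.** The delays are time-invariant nonnegative integers with maximum $\bar\tau$.

These hold throughout. The next assumption is used only where stated.

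**A4 (Proportional delays).** $\tau_e=a_e\tau+b_e$, where $\tau$ is a large integer, $a_e,b_e$ are fixed nonnegative integers, and some $a_e$ is positive.

A4 covers equal delays, as simulated in [1], and a single slow link. We write $z^*$ for the solution of (1) and $\pi$ for the Perron probability vector of $P$.

## III. R-ADD-OPT and Its Initialization

### A. The Algorithm

With sums over arcs $i\to j$, the iteration is
$$\begin{aligned}
x^j_{k+1}&=\sum_ip_{ji}x^i_{k-\tau^{ji}}-\alpha u^j_k,\qquad y^j_{k+1}=\sum_ip_{ji}y^i_{k-\tau^{ji}},\qquad z^j_k=x^j_k/y^j_k,\\
w^j_{k+1}&=\sum_ip_{ji}w^i_{k-\tau^{ji}}+f_j'(z^j_{k+1})-f_j'(z^j_k),
\end{aligned}\tag{2}$$
with $x_0^j=z_0^j$, $y_0^j=1$ and $w_0^j=f_j'(z_0^j)$. Three descent terms appear in the literature:
$$u^j_k=w^j_k+\sum_{i\ne j}\tau^{ji}p_{ji}w^i_{k-\tau^{ji}-1},\qquad u^j_k=2w^j_k+\sum_{i\ne j}w^i_{k-\tau^{ji}},\qquad u_k^j=w_k^j .$$
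The first results from unrolling the matrix form analyzed in [1]. The others are the node-level forms of [1] and [2]. Our results cover all three.

The *cold start* sets all variables at negative times to zero. We also introduce the *primed start*:

> Until the first packet arrives on an incoming link, agent $j$ acts as if that link delivered $(x,y,w)=(z_0^j,1,0)$ in each iteration.

This requires the in-degree but not the delays. The added weight would bias an averaging algorithm. It does not bias (2), because the sum of the trackers is unchanged.

### B. Augmented Form

Attach a line of $\bar\tau$ virtual nodes to each agent, as in [1], [5]. Then
$$\hat{\mathbf x}_{k+1}=\Xi\hat{\mathbf x}_k-\alpha S\hat{\mathbf w}_k,\qquad \hat{\mathbf y}_{k+1}=\Xi\hat{\mathbf y}_k,\qquad \hat{\mathbf w}_{k+1}=\Xi\hat{\mathbf w}_k+E\big(\nabla\mathbf f(\mathbf z_{k+1})-\nabla\mathbf f(\mathbf z_k)\big).$$
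Here $E$ embeds the actual nodes. The matrix $\Xi$ is the column-stochastic transition matrix of a particle that leaves $i(e)$ along $e$ with probability $p_e$ and arrives $1+\tau_e$ steps later. Its stationary law satisfies
$$\hat\pi_j=\frac{\pi_j}{\sum_e(1+\tau_e)p_e\pi_{i(e)}}=\Theta(1/\bar\tau)$$
at actual nodes. In all three forms $S\ge0$, $\|S\|_1\le n+1$, and $S_{jj}\in\{1,2\}$ at actual nodes. In the first form $S=I$.

The total weight $N=\mathbf 1^\top\hat{\mathbf y}_k$ is $n$ for the cold start and $n+\sum_e\tau_e$ for the primed start. The step-size of the network as a whole is
$$\lambda=\alpha\kappa n/N,\qquad\kappa=\mathbf 1^\top S\hat\pi .$$
We have $\kappa=1$ in the first form and $\kappa=\Theta(1/\bar\tau)$ in the others.

### C. Peak and Settling Time

Let $R_0=\|\mathbf z_0-z^*\mathbf 1\|_\infty+\|\nabla\mathbf f(z^*\mathbf 1)\|_\infty$. Taking suprema over all admissible costs and initial points with $R_0>0$, define
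$$\Pi=\sup\,\sup_k\frac{\|\mathbf z_k-z^*\mathbf 1\|_\infty}{R_0},\qquad T_\varepsilon=\sup\,\inf\{T:\|\mathbf z_k-z^*\mathbf 1\|_\infty\le\varepsilon R_0\ \text{for all }k\ge T\}.$$
By translation and scaling, we assume $z^*=0$ and $R_0=1$ in all upper bounds.

## IV. Transient Analysis

The lemmas in this section are proved in the Appendix.

### A. The Weights

**Lemma 1.** There is $\gamma=c\bar\tau^{-3}$ such that $\|\Xi^k\mathbf v\|_1\le2(1-\gamma)^k\|\mathbf v\|_1$ whenever $\mathbf 1^\top\mathbf v=0$.

Lemmas 2–7 concern the cold start. In that case $y_k^j/n$ is the probability that the particle, started at a uniformly chosen agent, is at $j$ at time $k$.

**Lemma 2.** For $k\ge1$, $\;y^j_k\ge c\bar\tau^{-2}\exp(-C\min\{\bar\tau,\bar\tau^3/k\})$.

For sharper estimates, let $q$ be a fixed positive multiple of the circulation $(p_e\pi_{i(e)})_e$, and put
$$I(\chi)=\sum_e\chi_e\ln\frac{\chi_e}{p_e\chi_{i(e)}},\qquad Q(\delta)=\sum_e\frac{(\delta_e-p_e\delta_{i(e)})^2}{q_e}.$$
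On $\chi\ge0$, the function $I$ is convex and homogeneous of degree one, with $0\le I(\chi)\le C|\chi|$ and $I(q)=0$. Taylor expansion gives
$$I(Mq+\delta)=\frac{Q(\delta)}{2M}+O\Big(\frac{|\delta|^3}{M^2}\Big)\qquad(|\delta|\le cM).\tag{3}$$

**Lemma 3.** For $k\ge1$, let $\mathcal F$ be the set of $(i,j)$-flows of duration $k$, with $i$ arbitrary. Then $y^j_k\le(k+1)^C\max_{\mathcal F}e^{-I}$. Also $y_k^j\ge(k+1)^{-C}e^{-I(\chi)}$ for every $\chi\in\mathcal F$ with positive entries.

We now define $\Gamma$ under A4. Put $A(\chi)=\sum a_e\chi_e$ and $B(\chi)=\sum(1+b_e)\chi_e$, so that $\ell=\tau A+B$. Normalize $A(q)=1$ and set $\nu=B(q)$.

Let $\mathcal C_0$ be the space of circulations with $A=0$. A circulation with $Q=0$ is a multiple of $q$, so $Q$ is positive definite on $\mathcal C_0$. Since $\mathcal C_0$ contains the loops,
$$\sigma^{-2}=\min\{Q(\delta):\delta\in\mathcal C_0,\ B(\delta)=1\}\tag{4}$$
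is positive and finite.

Let $\omega$ be the greatest common divisor of the $A$-values of directed cycles. Let $\phi_j$ be the least $A$-value of a path from node 1 to node $j$. The set $\mathcal A=\{-\phi_1,\dots,-\phi_n\}+\omega\mathbb Z$ cuts one period into gaps $\omega_1,\omega_2,\dots$. Define
$$\psi(t)=\operatorname{dist}(t,\mathcal A)^2,\qquad \Gamma=\frac{\sum_l\omega_l^3}{24\,\omega\,\sigma^2}.\tag{5}$$

**Lemma 4.** Under A4 there is $C_1$ such that, for $C_1\tau^2\le k\le\tau^3$,
$$\ln\frac1{y^j_{k+\tau\phi_j}}=\frac{\tau^3}{2\sigma^2k}\,\psi\Big(\frac{k}{\tau+\nu}\Big)+O\Big(\frac{\tau^5}{k^2}+\ln\tau\Big).\tag{6}$$
For $C_1\tau^2\le K\le\tau^3$, both $\sum_{k=1}^K\ln(1/y_k^j)$ and $\sum_{k=1}^K\max_j\ln(1/y^j_{k+\tau\phi_j})$ equal
$$\Gamma\tau^3\ln(K/\tau^2)+O(\tau^3+K\ln\tau).$$

**Lemma 5.** Let $|\mathcal E|\ge n+2$, and let the link delays be independent and uniform on $\{1,\dots,\tau\}$. Fix $\zeta>0$ and put $K=\lceil\tau^{1.8}\rceil$. For large $\tau$, with probability at least $1-\zeta$,
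$$\sum_{k=1}^K\max_j\ln(1/y^j_k)\le C_\zeta\tau^2,\qquad y^j_k\ge\tau^{-C}\ \text{ for all }j\text{ and }k\ge K.$$
The exponent $C$ does not depend on $\zeta$.

### B. From Weights to Iterates

The next two lemmas bound the iterates from below and above by products of reciprocal weights.

**Lemma 6.** Let $f_i(z)=\frac12\beta_i(z-\xi_i)^2$ and $z_0^j\ne\xi_j$. Fix all data except $\beta_j$. For $K\ge1$, the iterate $z_K^j$ is a polynomial in $\beta_j$ of degree $K$, with leading coefficient
$$(z^j_0-\xi_j)\prod_{k=1}^K\frac{-\alpha S_{jj}}{y^j_k}.$$
For $t>0$, any real polynomial with this leading term has modulus greater than
$$|z_0^j-\xi_j|\,(\alpha t)^K\Big/\prod_{k=1}^Ky^j_k\tag{7}$$
outside a set of Lebesgue measure at most $4t$.

**Lemma 7.** Let $\alpha\le1/\bar\tau$. Let the integers $0\le t_j\le C\bar\tau$ satisfy $t_j\le t_i+\tau^{ji}$ on every link, and put $\Sigma_K=\sum_{k=1}^K\max_j\ln(1/y^j_{k+t_j})$. Then
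$$\|\mathbf z_k\|_\infty+\|\hat{\mathbf x}_k\|_1+\|\hat{\mathbf w}_k\|_1\le e^{\Sigma_K+C(K+\bar\tau^2)}\qquad(k\le K).$$

For later times, put $\mathbf g_k=\nabla\mathbf f(\mathbf z_k)-\nabla\mathbf f(\mathbf 0)$ and $\mathbf v_k=\hat{\mathbf w}_k-E\mathbf g_k$. For either start, $\mathbf 1^\top\mathbf v_k=0$ and
$$\begin{aligned}
\hat{\mathbf x}_{k+1}&=\Xi\hat{\mathbf x}_k-\alpha S(\mathbf v_k+E\mathbf g_k),\\
\mathbf v_{k+1}&=\Xi\mathbf v_k+(\Xi-I)E\mathbf g_k,\qquad \mathbf g_k=H_k\mathbf z_k+r_k\mathbf e_1 .
\end{aligned}\tag{8}$$
Here $H_k$ is diagonal with entries in $[\mu,L]$, and $r_k=0$. We allow an input $r_k\ge0$ in order to compare two problems.

On zero-sum vectors define $Z=\sum_{t\ge0}\Xi^t$ and $\|\mathbf v\|_*=\sup_{t\ge0}(1-\gamma)^{-t}\|\Xi^t\mathbf v\|_1$. With $\bar x_k=\mathbf 1^\top\hat{\mathbf x}_k/N$, set
$$m_k=\bar x_k-\frac\alpha N\mathbf 1^\top SZ\mathbf v_k,\qquad F_k=\|\hat{\mathbf x}_k-\bar x_k\hat{\mathbf y}_k\|_*+\frac{8(n+1)\alpha}\gamma\|\mathbf v_k\|_* .$$
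Thus $m_k$ is a corrected network average and $F_k$ measures disagreement.

**Lemma 8.** Suppose $y_k^j\ge y_*$ for all $j$ and $k\ge K$, where $y_*\le1$. Suppose $\theta=\alpha/(\gamma^2y_*)$ is below a sufficiently small constant. There is $\eta\in[\lambda,C\theta\gamma]$ such that the following hold for $k\ge K$.

(i) We have
$$m_{k+1}=m_k-\tfrac\lambda n\mathbf 1^\top\mathbf g_k,\qquad|z_k^j-m_k|\le CF_k/y_*,\qquad F_{k+1}\le(1-\tfrac\gamma2)F_k+\tfrac{C\alpha}{\gamma}\|\mathbf g_k\|_1.$$

(ii) If $r\equiv0$, then with $\varrho=1-\lambda(\mu-C\theta)\ge1-\gamma/4$,
$$\|\mathbf z_k\|_\infty\le(1+C\theta)\varrho^{k-K}(|m_K|+\eta F_K)+C(1-\gamma/3)^{k-K}F_K/y_* .$$

(iii) Put $V_k=-m_k-\eta F_k$ and $\bar h_k=\operatorname{tr}H_k/n$. If $V_k\ge0$, then
$$V_{k+1}\ge\big(1-\lambda(\bar h_k+C\theta)\big)V_k+\lambda r_k/(2n).$$

For the cold start, Lemmas 7 and 8(ii) combine to give
$$\|\mathbf z_k\|_\infty\le y_*^{-1}e^{\Sigma_K+C(K+\bar\tau^2)}\varrho^{\max\{k-K,0\}}\qquad(k\ge0).\tag{9}$$

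### C. Main Results

**Theorem 1 (Sharp peak and settling time).** Assume A4 and the cold start. Put
$$\Phi=\Gamma\tau^3\ln\frac{\tau}{\ln(1/\alpha)}.$$

(a) Uniformly for $e^{-\tau}\le\alpha\le\tau^{-10}$, $\ \ln\Pi=\Phi+O(\tau^3)$.

(b) In the same range, uniformly for $0<\varepsilon\le1$,
$$\lambda\mu\,T_\varepsilon=\Phi+O(\tau^3)+(1+O(1/\tau))\ln(1/\varepsilon).$$

(c) Let $\alpha(\tau)\ge\tau^{-s}$ for some fixed $s$, with no upper restriction. Fix the quadratic data of Lemma 6 other than $\beta_j$. For almost every $\beta_j>0$, at time $K=\lceil\tau^3/\ln\tau\rceil$,
$$|z^j_K-z^*|\ge\exp\big((\Gamma-o(1))\tau^3\ln\tau\big).$$

*Proof.* For (a) and (b), take $K=\lceil C_2\tau^3/\ln(1/\alpha)\rceil$ with $C_2\ge C_1$ large. Lemma 2 allows $y_*=c\tau^{-2}\alpha^{1/10}$, so $\theta\le C\tau^8\alpha^{9/10}\le C/\tau$. Moreover,
$$K+1\le\tau^3,\qquad K\ln(\tau/\alpha)=O(\tau^3),\qquad\lambda(K+1)\le1 .$$
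Both sums in Lemma 4 therefore equal $\Phi+O(\tau^3)$. Inequality (9), with $t_j=\tau\phi_j$, proves both upper bounds.

*Lower bound in (a).* Take $\mathbf z_0=\mathbf 1$, $f_1=\beta z^2/2$, and $f_i=\mu z^2/2$ for $i\ne1$. Apply Lemma 6 with $t=\tau^{-5}$ to the $K+1$ polynomials $z^1_K$ and $z^1_K-z^1_k$, $0\le k<K$. Their exceptional sets have total measure at most $4\tau^{-2}<1/\tau$. Hence some $\beta\in[\mu+1/\tau,\mu+2/\tau]$ satisfies
$$\operatorname{dist}\big(z^1_K,\{0,z_0^1,\dots,z^1_{K-1}\}\big)>R:=\frac{(\alpha\tau^{-5})^K}{\prod_{k=1}^Ky^1_k}=e^{\Phi+O(\tau^3)}.\tag{10}$$
This proves (a).

*Lower bound in (b).* We must exclude the possibility that the peak lies entirely in rapidly decaying modes. Define a second problem by replacing $f_1'$ with $\beta z+r(z)$, where
$$r(z)=\tau^{-1}\max\{0,\,R-|z-z^1_K|\}.$$
It satisfies A2. By (10), it has the same $z^*$ and $R_0$, and the same $\hat{\mathbf x}_k,\mathbf v_k$ for $k\le K$.

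The second trajectory minus the first solves (8) with zero state at time $K$ and
$$\bar h_k\le\mu+2/\tau,\qquad r_k\ge0,\qquad r_K=R/\tau.$$
Let $m,F,V,\mathbf g$ now refer to this difference. Lemma 8(iii) gives, for $k>K$,
$$|m_k|\ge V_k\ge\frac{\lambda R}{2n\tau}\big(1-\lambda(\mu+C/\tau)\big)^k,\qquad F_k\le|m_k|/\eta.\tag{11}$$

Let $T=\max\{T_\varepsilon,K+1\}$ and $T'=T+\tau^5$. From time $T$ on, the estimates in both problems are bounded by $\varepsilon$, so $\|\mathbf g_k\|_1\le C\varepsilon$. Lemma 8(i) yields
$$|m_{T'}-m_T|\le\varepsilon,\qquad \frac{F_{T'}}{y_*}\le\frac{e^{-c\tau^2}}{\eta y_*}|m_T|+C\theta\varepsilon,\qquad|m_{T'}|\le2\varepsilon+\frac{CF_{T'}}{y_*}.$$
Since $\eta y_*\ge e^{-C\tau}$, these imply $|m_T|\le C\varepsilon$. Take logarithms in (11) and use $\ln(1/\lambda)=O(\tau)$ to obtain (b).

*Part (c).* Apply (7) with $t=\tau^{-5}$, together with Lemma 4. The exceptional measures are summable over $\tau$, so the Borel–Cantelli lemma applies. The solution $z^*$ does not depend on $\tau$. ∎

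The next result shows that proportional delays have the worst order. Random heterogeneity lowers the peak but does not remove it.

**Theorem 2 (Other delays).** Consider the cold start.

(a) For arbitrary delays and $\alpha\le\bar\tau^{-10}$, $\ \ln\Pi\le C\bar\tau^3\ln\bar\tau$.

(b) Let $|\mathcal E|\ge n+2$, and let the link delays be independent and uniform on $\{1,\dots,\tau\}$. There is $s_0$ such that, for fixed $s\ge s_0$ and $\zeta>0$, the step-size $\alpha=\tau^{-s}$ gives
$$c_\zeta\tau^2\le\ln\Pi\le C_\zeta\tau^2$$
with probability at least $1-\zeta$ for large $\tau$.

*Proof.* For (a), use (9) with $t_j=0$, $K=\bar\tau^3$ and $y_*=c\bar\tau^{-2}$, and sum the bound of Lemma 2.

The upper bound in (b) follows in the same way from Lemma 5, applied with $\zeta/2$. For the lower bound, with probability at least $1-\zeta/2$ all link delays exceed $K=\lfloor c\zeta\tau\rfloor$. Then $y^1_k=p_{11}^k$ for $k\le K$. Take $\xi_i=0$ and $\mathbf z_0=\mathbf 1$ in Lemma 6, with $t=(L-\mu)/8$. Some $\beta_1\in[\mu,L]$ is not exceptional, so
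$$\ln\Pi\ge\tfrac12K^2\ln(1/p_{11})-O(sK\ln\tau).\qquad∎$$

By Theorem 1, avoiding the peak under A4 through the step-size alone requires $\alpha\le e^{-c\tau}$. An exponentially small step-size is indeed sufficient. With priming, a polynomially small one is enough.

**Theorem 3 (No overshoot).** Let the delays be arbitrary. Use either the primed start with $\alpha\le\bar\tau^{-8}$, or the cold start with $\alpha\le e^{-C_3\bar\tau}$ for a sufficiently large constant $C_3$. Then, uniformly in $k$, the delays, the step-size and the problem,
$$\|\mathbf z_k-z^*\mathbf 1\|_\infty\le(1+o(1))\big(1-(1-o(1))\lambda\mu\big)^kR_0 .$$

*Proof.* With priming, $y_k^j\ge\pi_j$ by induction: each incoming arc contributes at least $p_{ji}\pi_i$, whether its packet is real or substituted. For the cold start, Lemma 2 gives $y^j_k\ge e^{-C\bar\tau}$. In both cases Lemma 8 applies with $K=0$, and
$$\alpha\bar\tau^7y_*^{-2}\ln(\bar\tau/y_*)=o(1),\qquad\theta=o(1).\tag{12}$$

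Since $|\hat{\mathbf x}_0|\le\hat{\mathbf y}_0$ entrywise, we have $F_0\le C\bar\tau$ and $|m_0|+\eta F_0\le1+o(1)$. Lemma 8(ii) proves the claim for $k\ge k_0=C\bar\tau^3\ln(\bar\tau/y_*)$.

It also gives $\|\mathbf z_k\|_\infty\le C\bar\tau/y_*$ for all $k$. By (8) and Lemma 1, $\|\hat{\mathbf w}_k\|_1\le C\bar\tau^4/y_*$. For $k\le k_0$, the entrywise bound $|\Xi^k\hat{\mathbf x}_0|\le\hat{\mathbf y}_k$ and (12) then give
$$\|\mathbf z_k\|_\infty\le1+C\alpha k_0\bar\tau^4/y_*^2=1+o(1).$$
Finally, $\varrho^{k_0}=1-o(1)$. ∎

Priming multiplies $N$ by $O(\bar\tau)$. Every value of $\lambda$ in Theorem 1(b) is therefore available in Theorem 3. At equal $\lambda$, priming removes the term $\Phi$ from the settling time.

**Remark.** Theorem 1(c) also holds for the delayed gradient-push iteration obtained by replacing $\alpha u_k^j$ with $\alpha_kf_j'(z^j_k)$, where $\alpha_k\ge c/(k+1)$. The product in Lemma 6 becomes $\prod_k(-\alpha_{k-1}/y^j_k)$, and $\sum_{k<K}\ln(1/\alpha_k)\le C\tau^3$. Thus the usual diminishing step-sizes do not prevent the peak.

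## V. Examples

*Equal delays.* Let every link have delay $\tau$ and let $p_{jj}=p$ for all $j$. All gaps in (5) equal one. Applying Cauchy–Schwarz separately to loops and links in (4) gives $Q\ge(1-p)^2/p$. Equality holds when $\delta$ equals $\pi$ on the loops and zero elsewhere. Hence, whatever the topology,
$$\Gamma=\frac{(1-p)^2}{24p}.$$

*A heterogeneous ring.* On a directed ring with $b=0$, the gaps are the nonzero $a_e$, and $\mathcal C_0$ consists of the vectors supported on loops. Solving (4) gives
$$\Gamma=\frac{\sum_ea_e^3}{24\sum_jp_{jj}/(1-p_{jj})^2}.$$
The weights of [1] have $p_{jj}=1/2$ on a ring. For $\alpha=\tau^{-s}$ with $s\ge10$, we obtain $\ln\Pi\sim\frac{\ln\tau}{48n}\sum_e\tau_e^3$.

*Moderate delays.* Take the first or third form of (2), an agent with curvature $\beta$ and self-weight $p$, and delay $\tau$ on all its incoming links. Before any packet arrives, (2) gives exactly
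$$w_\tau=w_0\prod_{k=1}^\tau(p-\alpha\beta p^{-k}).$$
Table II evaluates this product. It accounts only for the first of the intervals between pulses.

**Table II.** Tracker growth for $p=1/2$ and $\beta=1$.

| $(\tau,\alpha)$ | $(20,10^{-3})$ | $(30,10^{-3})$ | $(100,10^{-20})$ |
|---|---|---|---|
| $\log_{10}\lvert w_\tau/w_0\rvert$ | 11.3 | 58.0 | 153.1 |

## VI. Conclusions

On a fixed digraph with proportional delays and step-size $\tau^{-s}$, $s\ge10$, R-ADD-OPT converges linearly after a worst-case excursion of size $\exp((\Gamma+o(1))\tau^3\ln\tau)$. Undoing this excursion dominates the settling time at every fixed accuracy. Priming the delay lines removes it without additional communication.

The step-size exponents 10 and 8 have not been optimized. For larger polynomial step-sizes with the cold start, we have proved only the lower bound. The peak under random delays with $|\mathcal E|\le n+1$ is not determined here.

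## Appendix

**Proof of Lemma 1.** We use an Ornstein-type coupling [14]. From any state, the particle reaches node 1 in expected time $O(\bar\tau)$. It then performs independent rounds, each consisting of a geometric number $G$ of loops followed by an excursion. A round has expected duration $O(\bar\tau)$.

Give two particles the same excursions. If $G\ge2$, set $G'=G$. Otherwise draw $G'$ independently from the law of $G$ conditioned on $G\le1$. The difference between their starting times for successive rounds is a lazy simple random walk, whose initial modulus has mean $O(\bar\tau)$. It avoids zero for $s$ rounds with probability at most $C\bar\tau/\sqrt s$. Once it hits zero, move the particles together.

Take $s=C'\bar\tau^2$ and apply Markov's inequality to the elapsed time. The particles meet by a time $t=O(\bar\tau^3)$ with probability at least $1/2$. Thus $\Xi^t$ contracts the $\ell_1$ norm of zero-sum vectors by a factor of at most $1/2$, and the lemma follows. ∎

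**Proof of Lemma 2.** For $k\ge\bar\tau^4$, Lemma 1 gives $y^j_k\ge c/\bar\tau$. Otherwise start the particle at $j$ and put $p=p_{jj}$. Let $D_1,D_2,\dots$ be the durations of its excursions from $j$, and set $X_l=D_l+p/(1-p)$. Then $\mathbb EX_1=\Theta(\bar\tau)$ and $\mathbb EX_1^2=O(\bar\tau^2)$.

Let $l\ge0$ be maximal with $X_1+\dots+X_l\le k$, and put $\Delta=k-X_1-\dots-X_l$. Lorden's inequality [15] bounds the expected overshoot of these partial sums over any nonnegative level by $\mathbb EX_1^2/\mathbb EX_1$. Applying it at level $k-t$ gives $\Pr(\Delta>t)\le C\bar\tau/t$. Together with Markov's inequality, this shows that, with probability at least $1/2$,
$$\Delta\le C\bar\tau\qquad\text{and}\qquad l+1\ge ck/\bar\tau.$$

Condition on the durations and put $s=k-D_1-\dots-D_l=lp/(1-p)+\Delta$. The particle is at $j$ at time $k$ if exactly $s$ of its first $l+s$ choices at $j$ are loops. By Stirling's formula and the chi-square bound on relative entropy, this has probability
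$$\binom{l+s}sp^s(1-p)^l\ge\frac c{\sqrt k}\exp\Big(-\frac{C\Delta^2}{l+s+1}\Big).$$
Since $\Delta\le s$, the exponent has modulus at most $C\min\{\bar\tau,\bar\tau^3/k\}$ on the event above. ∎

**Proof of Lemma 3.** Give each node an independent i.i.d. list of outgoing arcs, which the particle reads in order. Consider the event that, at every node $v$, the first $\chi_v$ entries have the counts prescribed by $\chi$. The multinomial type bounds [11] place its probability between $(k+1)^{-C}e^{-I(\chi)}$ and $e^{-I(\chi)}$. A walk with arc counts $\chi$ forces this event, and $|\mathcal F|\le(k+1)^C$. This proves the upper bound.

For the lower bound, we use the last-exit argument of [16]. Fix a spanning tree directed toward $j$. Require also that, for each $v\ne j$, the last of these $\chi_v$ entries is the tree arc. By exchangeability and positivity of $\chi$, the conditional probability is at least $k^{-n}$.

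Run the walk from $i$ until it needs an entry beyond those prescribed. By flow balance, this happens at $j$, after all prescribed arcs into $j$ have been used. An unused entry at another node would leave its tree arc unused. By balance, the same would then hold along the entire tree path to $j$, a contradiction. So the walk uses exactly $\chi$ and is at $j$ at time $k$. ∎

**Proof of Lemma 4.** We first estimate $y^j_k$ for $C_1\tau^2\le k\le2\tau^3$. Put $M=k/(\tau+\nu)$. Directed cycles generate the integer circulations, so $A$ maps this lattice onto $\omega\mathbb Z$. Every $(i,j)$-flow therefore has $A(\chi)\in\phi_j-\phi_i+\omega\mathbb Z$.

For $\chi\in\mathcal F$, write $\delta=\chi-Mq$ and $u=A(\delta)$. Then
$$B(\delta)=-\tau u,\qquad u^2\ge\psi(M-\phi_j),\qquad\operatorname{dist}(\delta,\mathcal C_0)=O(1+|\delta|/\tau).$$
If $|\delta|\le C'\tau$, projection onto $\mathcal C_0$ and (4) give $Q(\delta)\ge\tau^2u^2/\sigma^2-O(\tau)$. By (3),
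$$I(\chi)\ge\frac{\tau^2\psi(M-\phi_j)}{2\sigma^2M}-O\Big(1+\frac{\tau^3}{M^2}\Big).\tag{13}$$
If $|\delta|>C'\tau$, scale $\delta$ down to length $C'\tau$. By convexity this does not increase $I(Mq+\delta)$. The scaled vector is within $O(1)$ of $\mathcal C_0$, so it has $Q\ge cC'^2\tau^2$. Thus (13) holds again if $C'$ is large. We choose $C_1$ after $C'$, so that (3) applies.

To attain (13), choose $i$ and $A_0\in\phi_j-\phi_i+\omega\mathbb Z$ such that $u=A_0-M$ satisfies $u^2=\psi(M-\phi_j)$. Let $\delta^*$ minimize (4). Construct $\chi$ as follows.

1. Round $Mq-\tau u\delta^*$ to an integer circulation, and add a path from $i$ to $j$.
2. Add a bounded multiple of a fixed integer circulation with $A=\omega$, to obtain $A(\chi)=A_0$.
3. Add or remove $O(1)$ loops, to obtain $B(\chi)=k-\tau A_0=\nu M-\tau u$.

Then $\chi=Mq-\tau u\delta^*+O(1)$ has duration $k$, and its entries are positive if $C_1$ is large. By (3), it attains (13) within the stated error. Lemma 3 now gives
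$$\ln\frac1{y_k^j}=\frac{\tau^3\psi(M-\phi_j)}{2\sigma^2k}+O\Big(\frac{\tau^5}{k^2}+\ln\tau\Big).$$
Replacing $k$ by $k+\tau\phi_j$ gives (6), since $\psi$ is bounded and Lipschitz.

The mean of the periodic function $\psi$ is $\bar\psi=\sum_l\omega_l^3/(12\omega)$. Comparison with an integral gives
$$\sum_{k\le t}\big(\psi(k/(\tau+\nu))-\bar\psi\big)=O(\tau+t/\tau).$$
By partial summation, the main terms in (6) sum to $\Gamma\tau^3\ln(K/\tau^2)+O(\tau^3)$. The errors sum to $O(\tau^3+K\ln\tau)$. By Lemma 2, every $|\ln y_k^j|$ is $O(\tau)$. Hence the times $k<C_1\tau^2$ contribute $O(\tau^3)$, and shifting the index by $\tau\phi_j$ changes a sum by $O(\tau^2)$. ∎

**Proof of Lemma 5.** Integer circulations supported on links form a lattice of rank $|\mathcal E|-n+1\ge3$. Fix a sublattice $\mathcal L$ of rank three. For $0\ne\delta\in\mathcal L$, condition on all delays except one with the largest $|\delta_e|$. This gives
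$$\Pr(|\ell(\delta)|\le x)\le C(x/|\delta|+1)/\tau.$$
By a union bound, with probability at least $1-\zeta$ we have $\bar\tau\ge c_\zeta\tau$ and
$$|\ell(\delta)|\ge c_\zeta\tau|\delta|^{-2.1}\qquad(\delta\in\mathcal L,\ 0<|\delta|\le\tau^{0.3}).$$

Work on this event. Let $D_0$ be a large constant and $D_0\le D\le\tau^{0.3}$. The ball of radius $D/2$ contains at least $cD^3$ points of $\mathcal L$, all with duration $O(\tau D)$. By the pigeonhole principle, there is $\delta_D\in\mathcal L$ with
$$|\delta_D|\le D,\qquad c_\zeta\tau D^{-2.1}\le\ell(\delta_D)\le C\tau D^{-2}.$$

Given $0\le x\le C\tau$, greedily subtract multiples of $\ell(\delta_{D'})$ for $D'=D_0,2D_0,4D_0,\ldots\le D$. Each multiplier is at most $C_\zeta D'^{0.1}$. This produces $\delta\in\mathcal L$ with
$$|\delta|\le C_\zeta D^{1.1},\qquad0\le x-\ell(\delta)\le C\tau D^{-2}.$$

Normalize $\sum q_e=1$ and put $M=k/\ell(q)\ge k/(\tau+1)$. Choose an integer circulation $\chi^0\le Mq$ within $O(1)$ of $Mq$. Apply the construction to $x=k-\ell(\chi^0)$, with $D=\min\{M^{0.9},\tau^{0.3}\}$. Add $\delta$ to $\chi^0$ and fill the remaining duration with loops. For $M$ above a constant $M_\zeta$, the result $\chi$ is a positive integer circulation of duration $k$, and
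$$|\chi-Mq|\le C_\zeta(D^{1.1}+\tau D^{-2}).$$
Using $I\le C|\chi|$ in the first range and (3) in the second,
$$I(\chi)\le C_\zeta\begin{cases}M+\tau M^{-1.8}+\tau^{0.4},&M_\zeta\le M\le\tau^{1/2},\\ \tau^{0.8}/M,&M>\tau^{1/2}.\end{cases}$$

Each unit interval of $M$ contains $O(\tau)$ values of $k$, so these bounds sum to at most $C_\zeta\tau^2$ over $k\le K$. Apply Lemma 3, whose polynomial factors contribute $O(K\ln\tau)$, and use Lemma 2 for $M<M_\zeta$. This proves the first claim. For $K\le k\le\tau^4$ we have $I(\chi)\le C_\zeta$, so Lemma 3 gives the second claim. Lemma 2 covers $k>\tau^4$. ∎

**Proof of Lemma 6.** The weights do not depend on $\beta_j$. By induction, both $\hat{\mathbf x}_k$ and $\hat{\mathbf w}_k-\beta_j(z_k^j-\xi_j)E\mathbf e_j$ have degree at most $k$ in $\beta_j$. The coefficient of $\beta_j^{k+1}$ in $z^j_{k+1}$ is therefore $-\alpha S_{jj}/y^j_{k+1}$ times the coefficient of $\beta_j^k$ in $z_k^j-\xi_j$.

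Pólya's theorem [10] states that the set of real points at which a nonconstant monic polynomial has modulus at most 2 has measure at most 4. Rescaling the variable gives (7). ∎

**Proof of Lemma 7.** For any integer $k$, let $U_k$ be the maximum of 1 and all $|z^j_t|,|w_t^j|$ with $0\le t\le k+t_j$. By the condition on the $t_j$, the update of agent $j$ to time $t=k+1+t_j\ge1$ reads only past values covered by $U_k$.

Since $y\le n$ and $\alpha\bar\tau\le1$, we get $|x_t^j|\le CU_k$. Since $|f_j'(z)|\le1+L|z|$, it follows that
$$|z^j_t|,\ |w^j_t|\le CU_k/y^j_t.$$
The values at time zero are $O(1)$. By Lemma 2, the $O(\bar\tau)$ steps with $k<0$ give $\ln U_0=O(\bar\tau^2)$. Hence $\ln U_K\le\Sigma_K+C(K+\bar\tau^2)$.

Each virtual entry is a sum of $O(\bar\tau)$ earlier actual entries with bounded coefficients. The resulting polynomial factor is absorbed in the bound. ∎

**Proof of Lemma 8.** On zero-sum vectors, Lemma 1 gives $\|\mathbf v\|_1\le\|\mathbf v\|_*\le2\|\mathbf v\|_1$. Also $\|\Xi\mathbf v\|_*\le(1-\gamma)\|\mathbf v\|_*$ and $\|Z\mathbf v\|_1\le\|\mathbf v\|_*/\gamma$. The bound on $|z^j_k-m_k|$ follows from the definitions.

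Telescoping the series for $Z$ gives
$$Z\mathbf v_{k+1}-Z\mathbf v_k=-(\mathbf v_k+E\mathbf g_k)+\hat\pi\mathbf 1^\top\mathbf g_k,$$
which proves the recursion for $m_k$. For $\mathbf d_k=\hat{\mathbf x}_k-\bar x_k\hat{\mathbf y}_k$, we have
$$\mathbf d_{k+1}=\Xi\mathbf d_k-\alpha\big(I-\hat{\mathbf y}_{k+1}\mathbf 1^\top/N\big)S(\mathbf v_k+E\mathbf g_k).$$
Consequently,
$$\begin{aligned}\|\mathbf d_{k+1}\|_*&\le(1-\gamma)\|\mathbf d_k\|_*+4(n+1)\alpha(\|\mathbf v_k\|_*+\|\mathbf g_k\|_1),\\ \|\mathbf v_{k+1}\|_*&\le(1-\gamma)\|\mathbf v_k\|_*+4\|\mathbf g_k\|_1.\end{aligned}$$
These inequalities complete (i).

Substitute $\mathbf g_k=H_k\mathbf z_k+r_k\mathbf e_1$, and take $\eta=C'\lambda/(\gamma y_*)$ with $C'$ large. For small $\theta$,
$$\begin{aligned}
F_{k+1}&\le(1-\gamma/3)F_k+(C\alpha/\gamma)(|m_k|+r_k),\\
\big|m_{k+1}-(1-\lambda\bar h_k)m_k+\lambda r_k/n\big|&\le\eta\gamma F_k/12.
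\end{aligned}\tag{14}$$
Note that $\eta\alpha/\gamma=C'\lambda\theta$ and $\lambda(L+C\theta)\le\gamma/4$.

If $r\equiv0$, then (14) shows that $|m_k|+\eta F_k$ contracts by the factor $\varrho$. Inserting this into the first line of (14) gives
$$F_k\le(1-\gamma/3)^{k-K}F_K+C\alpha\gamma^{-2}\varrho^{k-K}(|m_K|+\eta F_K),$$
and (ii) follows.

If $V_k\ge0$, then $|m_k|=-m_k$, and (14) gives
$$V_{k+1}\ge(1-\lambda\bar h_k-C\lambda\theta)|m_k|-(1-\gamma/4)\eta F_k+\lambda(1/n-C\theta)r_k.$$
This implies (iii). ∎
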